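# On identifying subsequence weights from sequence-function maps: sharp thresholds for sparse gauge fixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence-function map can be written as a weighted sum over subsequences in many ways, and the weights reported in practice are selected by a convention, or gauge. We ask when the map determines the weights that actually generated it. Call a weight vector $r$-sparse if, on each set of positions, at most $r^j$ subsequences with nonzero weight agree outside any $j$ given positions. For an alphabet of size $\alpha\ge3$ and interactions of order at most $k$, we prove that the largest $r$ for which $r$-sparse weights are identifiable has order $1+\alpha/\log(2k)$. This holds for every sequence length and any number of interacting sets of positions. Within a constant factor of the threshold, the weights depend stably on the map and can be computed in polynomial time. For every alphabet, we also find the exact exponential rate at which $L_1$ minimization stops recovering randomly placed weights. For sequences of length $\ell$, this happens at about $2.92^\ell$ nonzero weights for DNA and $15.9^\ell$ for proteins, and no other method has a better rate.

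## 1 Introduction

One of the main reasons to measure a sequence-function map is to learn which parts of a sequence are responsible for its function. Such an explanation is usually written as a sum in which each subsequence, possibly gapped, contributes a weight to every sequence that contains it. For sequences of length $\ell$ over $\alpha$ characters there are $(\alpha+1)^\ell$ weights but only $\alpha^\ell$ function values. Many weight vectors therefore give the same map, and one of them is singled out by fixing a gauge [1, 2].

Petti, Martí-Gómez, Kinney, Zhou and McCandlish [3] showed that a suitable $L_2$ regularizer pairs any linear gauge with any Gaussian process prior. They also showed how to compute posterior distributions of gauge-fixed weights. In their theory the gauge is a choice of representation, and they leave other penalties, notably $L_1$, for future work.

This leaves open the question that motivates the decomposition. Suppose the map really was produced by a collection of motifs, each with its own weight. Can the motifs and weights be read from the map? No linear gauge can do this in general. For example, a single DNA motif of length six has $5^6=15{,}625$ nonzero weights in the zero-sum gauge.

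Sparsity is the natural additional assumption, but the standard theory promises little here. The $\alpha$ single-character features at one position sum to the constant feature, so uniqueness can fail with only $\lceil(\alpha+1)/2\rceil$ nonzero weights in total. However, that example crowds its weights into one position. One may hope that forbidding local crowding is enough, however many motifs there are and however they overlap.

We show that this is true up to a factor of $\log k$, where $k$ is the order of interaction, and that this factor cannot be removed. A single nonlinear gauge returns the generating weights for models with as many as $(c\alpha/\log 2k)^k$ motifs on every set of $k$ positions, where $c>0$ is an absolute constant.

### 1.1 Summary of our contributions

1. We determine, up to an absolute constant, the level of local sparsity at which subsequence weights stop being identifiable (Theorem 1 of Section 3). The lower bound finds an epistatic coefficient that is dominated by one true weight. The upper bound constructs gauge freedoms that are sparse at every scale.

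2. We prove a stability bound that does not depend on $\ell$. Consequently the generating weights can be estimated from a number of noisy measurements that grows logarithmically in $\ell$ (Corollary 1).

3. We give a polynomial-time algorithm that converts zero-sum weights into the generating weights. It works up to a constant factor of the identifiability threshold (Theorem 2 of Section 4).

4. For randomly placed weights over any alphabet, we find the exact exponent at which $L_1$ minimization stops recovering the weights, and show that it is optimal among all methods (Theorem 3 of Section 5).

### 1.2 Related work

Sparse models of fitness landscapes have mostly been studied in a basis chosen in advance [4, 5], where gauge freedoms do not arise. The closest predecessors of our question are in statistics. Terbeck and Davies [6] characterized the identifiable sparse interaction patterns in two-way tables and showed that $L_1$ minimization finds them. Davies [7] argued for sparsity in place of linear constraints in the analysis of variance. We study interactions of arbitrary order.

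In compressed sensing, uniqueness based on the total number of nonzero entries is limited by the shortest linear dependency [8]. Hierarchical sparsity [9] allows more entries in tensor product models, but only for supports that branch sparingly along an ordering of the positions. We assume no such structure.

Gauge freedoms can also be viewed as codewords of a dual tensor code, or as coboundaries of a complete multipartite complex [10, 11]. The random cone argument used in that setting gives identifiability up to $r$ of order $\alpha/k$, as we recall in Section 3. Supports that are linear codes lead to questions close to the Alon–Jaeger–Tarsi conjecture. For that conjecture Yu [12] obtained a logarithmic dependence on the dimension, and Nagy and Pach [13] removed the dependence for large primes. Those arguments rely on linearity.

Our proof borrows the idea of shrinking a set of unresolved positions over logarithmically many rounds from work on the sunflower and Kahn–Kalai conjectures [14, 15, 16]. Our algorithm alternates updates with pruning, as in model-based compressed sensing [17]. Theorem 3 uses the dual certificate of Fuchs [18] and a random submatrix bound of Tropp [19]. General theorems for random supports, such as [20], require vanishing coherence and do not apply to a fixed alphabet.

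### 1.3 Applicability beyond biological sequences

The order of the positions plays no role, so the results hold for any regression on categorical variables with $\alpha$ levels. The core of Theorem 1 is a combinatorial statement. If a nonempty subset of $[\alpha]^k$ has at most $(c\alpha/\log 2k)^j$ points in each $j$-dimensional axis-parallel subgrid, then some $2\times\dots\times2$ box contains exactly one of its points.

### 1.4 Outline

Section 2 introduces local sparsity and epistatic coefficients. Section 3 proves the identifiability threshold, Section 4 gives the algorithm, and Section 5 treats $L_1$ minimization. Two short probabilistic arguments are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal A$ be an alphabet of size $\alpha$, let $1\le k\le\ell$, and put $L=\log_2(2k)$. A *word* on a set of positions $S\subseteq[\ell]$ is an element $x\in\mathcal A^S$. We identify it with the set of pairs $\{(p,x_p):p\in S\}$. We write $x[J]$ for its restriction to $J$, and $d$ for Hamming distance.

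A *table* on $S$ is a function $\mathcal A^S\to\mathbb R$. A weight vector $w$ consists of one table $w_S$ for each $S\subseteq[\ell]$, and it represents the map

$$(\Phi w)(x)=\sum_S w_S(x[S]).$$

It has *order at most $k$* if $w_S=0$ whenever $|S|>k$. We use the norm $\|w\|_{1,\infty}=\sum_S\|w_S\|_\infty$.

### 2.2 Gauges and local sparsity

As in [3], a *gauge freedom* is a vector $g$ with $\Phi g=0$, and a *gauge* is a set of weight vectors containing exactly one representative of each map. Thus a class of weight vectors fits inside one gauge exactly when $\Phi$ is injective on it.

A *slice* of $\mathcal A^S$ with free positions $J\subseteq S$ is the set of words with prescribed characters on $S\setminus J$.

**Definition 1.** Let $r\ge1$. A table is *$r$-sparse* if every slice with $j$ free positions contains at most $r^j$ of its nonzero entries. Let $\mathcal W_{k,r}$ be the set of weight vectors of order at most $k$ whose tables are all $r$-sparse.

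For example, $\mathcal W_{k,1}$ consists of the models with at most one motif on each set of positions. A motif that tolerates $r$ characters at each position gives an $r$-sparse table, even if all its variants have different weights. An $r$-sparse table may also use every character at every position, in which case no character can serve as a neutral reference.

The difference of two $r$-sparse tables is $2r$-sparse. No linear gauge contains $\mathcal W_{k,1}$, because the span of this set contains nonzero gauge freedoms.

### 2.3 Epistatic coefficients

A *box* $B$ on $S$ is a choice of an ordered pair $(x_p,y_p)$ of distinct characters at each $p\in S$. In inclusions, we treat $B$ as the set of pairs $x\cup y$. Its *corners* are the $2^{|S|}$ words $z\subseteq B$ on $S$. The *epistatic coefficient* of a table $u$ on $B$ is

$$\varepsilon_B(u)=\sum_{\text{corners }z}(-1)^{d(z,x)}u(z).$$

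When $S=\emptyset$, this is the single entry of $u$. We write $u\equiv v$ if $u$ and $v$ have the same coefficient on every box. If $u$ does not depend on some position of $S$, then $u\equiv0$.

The zero-sum weights $Pw$ depend only on the map $\Phi w$ (see Table 1 of [3]). With $x$ uniform on $\mathcal A^\ell$, they are

$$(Pw)_S(s)=\mathbb E\Big[(\Phi w)(x)\prod_{p\in S}(\alpha\,\delta_{x_p=s_p}-1)\Big].\tag{1}$$

For $U\supseteq S$, let $\operatorname{avg}_S w_U$ be the table on $S$ obtained by averaging $w_U$ over the characters on $U\setminus S$.

**Lemma 1.** *The table $(Pw)_S$ is a linear function of the tables $w_U$ with $U\supseteq S$, and*

$$(Pw)_S\equiv w_S+\sum_{U\supsetneq S}\operatorname{avg}_S w_U .$$

*Proof.* If $U$ omits some $p\in S$, then $w_U$ contributes zero to (1), since the factor at $p$ has mean zero. If $U\supseteq S$, expand the product. The term containing every $\delta$ gives $\operatorname{avg}_S w_U$, and each other term is independent of some $s_p$. ∎

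## 3 The threshold for identifying locally sparse weights

In this section we answer the question: for which $r$ does one gauge contain all $r$-sparse weight vectors?

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\alpha\ge3$ and $1\le k\le\ell$, and let $r^*$ be the largest integer $r$ for which $\Phi$ is injective on $\mathcal W_{k,r}$. Then*

$$\max\Big\{1,\Big\lfloor\frac{\alpha}{C\log_2(2k)}\Big\rfloor\Big\}\ \le\ r^*\ \le\ 1+\frac{2\alpha}{\log_2(2k)}.$$

*Moreover, if $1\le r\le\alpha/(CL)$, then all $w,w'\in\mathcal W_{k,r}$ satisfy*

$$\|w-w'\|_{1,\infty}\le e^{O(k^3)}\,\|Pw-Pw'\|_{1,\infty},\tag{2}$$

*with an absolute implied constant.*

We take $C=20000$ throughout and make no attempt to optimize it.

By Lemma 1, it suffices for identifiability to show that a nonzero difference of two $r$-sparse tables has a nonzero epistatic coefficient. The direct approach fixes a nonzero entry $x$ and chooses the opposite corner of a box at random. The expected number of other nonzero corners is at most $2\big((1+\frac r{\alpha-1})^k-1\big)$. This proves identifiability when

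$$\Big(1+\frac r{\alpha-1}\Big)^k<\frac32,\tag{3}$$

which allows $r$ of order $\alpha/k$. To reach $\alpha/\log k$, we also let $x$ move.

In Section 3.1 we describe the randomness that drives this motion, and in Section 3.2 we use it to isolate a weight. In Section 3.3 we construct sparse gauge freedoms. We prove Theorem 1 in Section 3.4.

### 3.1 Random pools of characters

A *pool* is a set of (position, character) pairs. A family of pools is *decreasing* if it is closed under taking subsets.

**Definition 2.** A random pool is *$\theta$-thin* if its law is obtained by including each pair independently with probability $\theta$ and conditioning on a nonempty decreasing family.

**Lemma 2.** *Let $Y$ be $\theta$-thin and let $A$ be a fixed pool.*

*(a) $\Pr[A\subseteq Y]\le\theta^{|A|}$.*

*(b) Let $\mathcal D$ be decreasing. Conditional on the event $A\subseteq Y\in\mathcal D$, if it has positive probability, the pool $Y\setminus A$ is $\theta$-thin.*

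*(c) Let $1\le R\le\alpha/(5000L)$ and $\theta=1/(200R)$. At each of at most $k$ positions, exclude at most two characters and include the others independently with probability $\theta$. The resulting pool is $\theta$-thin. With probability at least $15/16$, it has at least $12L$ characters at each of these positions.*

Part (a) is a case of Harris's inequality [21]. All three parts are proved in Appendix A.1. We use (b) in the following way: if we scan a fixed list of sets and remove from $Y$ the first one that it contains, then what remains is again thin, conditional on which set was removed.

### 3.2 Isolating a single weight

We walk among the nonzero entries of a table, using characters from a pool and preferring long jumps. Characters are discarded once used. Sparsity forces the expected jump lengths to decay geometrically, so the walk stops after $O(\log k)$ steps. Each position then still has an unused character, and these characters complete the box.

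**Lemma 3.** *Let $u$ be an $R$-sparse table on $S$, with $|S|\le k$, and fix a word $x^0$ with $u(x^0)\ne0$. Let $Y$ be a $1/(200R)$-thin pool that is always disjoint from $x^0$, and let $M\ge1$ be an integer. With probability at least $1-k4^{-M}$, either $Y$ has fewer than $M$ characters at some position of $S$, or there is a box $B\subseteq x^0\cup Y$ on $S$ with*

$$|\varepsilon_B(u)|\ge\tfrac12\,(3k)^{-2^{M+1}k}\,|u(x^0)|.$$

*Proof.* **The walk.** Put $Y_0=Y$ and $\beta_i=2^{M-1-i}\ln(3k)$. Each position has an *age*, initially $a_0(p)=0$.

At step $i=0,\dots,M-1$, a word $z$ is *available* if $u(z)\neq0$ and $z\setminus x^i\subseteq Y_i$. In particular $x^i$ is available. Let $x^{i+1}$ be the available word with the largest score

$$\ln|u(z)|+\beta_i\sum_{p:\,z_p\ne x^i_p}\big(a_i(p)+1\big),$$

with ties broken by a fixed order. Let $J_{i+1}$ be the set of positions where $x^{i+1}$ and $x^i$ differ. Set $a_{i+1}(p)=0$ for $p\in J_{i+1}$ and $a_{i+1}(p)=a_i(p)+1$ otherwise. Finally, set $Y_{i+1}=Y_i\setminus x^{i+1}$.

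The scores at step $i$ are determined by the history $x^0,\dots,x^i$. By Lemma 2(b) and induction, $Y_i$ is thin conditional on this history.

**Jumps use young positions.** We claim that

$$\sum_{p\in J_{i+1}}a_i(p)\le|J_{i+1}|.\tag{4}$$

This is clear for $i=0$. For $i\ge1$, the word $x^{i+1}$ was already available at step $i-1$, and it differs from $x^{i-1}$ exactly on $J_i\cup J_{i+1}$. Since $x^i$ had the largest score at that step,

$$\ln|u(x^{i+1})|+\beta_{i-1}\sum_{p\in J_{i+1}\setminus J_i}\big(a_{i-1}(p)+1\big)\le\ln|u(x^i)|.$$

The sum here equals $\sum_{p\in J_{i+1}}a_i(p)$. Since $x^{i+1}$ has the largest score at step $i$,

$$\ln|u(x^i)|\le\ln|u(x^{i+1})|+\beta_i\sum_{p\in J_{i+1}}\big(a_i(p)+1\big).\tag{5}$$

Combining these inequalities and using $\beta_{i-1}=2\beta_i$ gives (4).

**The walk stops.** Let $N_i=\sum_{p\in S}8^{-a_i(p)}$, and condition on $x^0,\dots,x^i$. At most $R^{|J|}$ nonzero entries differ from $x^i$ exactly on $J$. Lemma 2(a) therefore gives $\Pr[J_{i+1}=J]\le200^{-|J|}$. This probability is zero unless $J$ satisfies (4), so for every $J$,

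$$\Pr[J_{i+1}=J]\le\prod_{p\in J}\frac{8^{1-a_i(p)}}{200}.$$

Summing over $J$, and using $e/25<1/8$,

$$\mathbb E\,e^{|J_{i+1}|}\le\prod_{p\in S}\Big(1+\frac e{25}\,8^{-a_i(p)}\Big)\le e^{N_i/8}.$$

By Jensen's inequality, the conditional mean of $|J_{i+1}|$ is at most $N_i/8$. Since $N_{i+1}\le|J_{i+1}|+N_i/8$, we obtain $\mathbb E N_{i+1}\le\mathbb E N_i/4$. Hence

$$\Pr[J_M\ne\emptyset]\le\mathbb E N_M\le k4^{-M}.$$

**The final box.** Suppose that $J_M=\emptyset$ and that $Y$ has at least $M$ characters at each position. Each step removes at most one character per position, so there is a word $y\subseteq Y_{M-1}$ on $S$. Let $B$ be the box formed by $x=x^{M-1}=x^M$ and $y$.

Every nonzero corner $z$ of $B$ was available at the last step, where $x$ had the largest score. Thus $|u(z)|\le(3k)^{-d(z,x)}|u(x)|$, and

$$\sum_{\text{corners }z\ne x}|u(z)|\le\Big(\big(1+\tfrac1{3k}\big)^k-1\Big)|u(x)|\le\tfrac12|u(x)|.$$

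It follows that $|\varepsilon_B(u)|\ge|u(x)|/2$. Finally, (5) and $a_i(p)\le i$ give

$$\ln\frac{|u(x^0)|}{|u(x)|}\le k\sum_{i=0}^{M-1}(i+1)\beta_i\le2^{M+1}k\ln(3k).\qquad∎$$

**Lemma 4.** *Let $1\le R\le\alpha/(5000L)$, and put $\Gamma=2(3k)^{8k^{3/2}}$. Every $R$-sparse table $u$ on at most $k$ positions satisfies*

$$\|u\|_\infty\le\Gamma\max_B|\varepsilon_B(u)|.$$

*In particular, $u\equiv0$ implies $u=0$.*

*Proof.* Assume $u\neq0$ and let $x^0$ maximize $|u|$. Draw $Y$ as in Lemma 2(c), excluding the characters of $x^0$. Take $M=\lceil\log_4(4k)\rceil$, so that $M\le12L$, $k4^{-M}\le1/4$ and $2^{M+1}\le8\sqrt k$. With probability at least $1-1/4-1/16>0$, Lemma 3 supplies the required box. ∎

When $u$ is the indicator of a set, the bound on the corners in the proof of Lemma 3 shows that $x$ is the only corner in the set. This is the statement in Section 1.3.

### 3.3 Building sparse gauge freedoms

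The next construction adds one character to the alphabet at the cost of doubling the order, and leaves the sparsity unchanged. Call a table *reducible* if it is a sum of tables that are each independent of some position.

**Lemma 5.** *For every $q\ge2$ there is a nonzero, reducible, $2$-sparse table $g_q$ on $2^{q-2}$ positions over the alphabet $[q]$.*

*Proof.* We view tables on $n$ positions as elements of $(\mathbb R^q)^{\otimes n}$, and write $\mathbf 1_q=e_1+\dots+e_q$. Let $g_2=\mathbf 1_2$. Given $g_q$ on $n$ positions, define

$$\psi:\mathbb R^q\to\mathbb R^{q+1}\otimes\mathbb R^{q+1},\qquad\psi(e_a)=e_a\otimes e_{q+1}-e_{q+1}\otimes e_a,$$

and set $g_{q+1}=\psi^{\otimes n}g_q$. This table is nonzero because $\psi$ is injective. It is reducible because

$$\psi(\mathbf 1_q)=\mathbf 1_{q+1}\otimes e_{q+1}-e_{q+1}\otimes\mathbf 1_{q+1}.$$

The $2n$ new positions come in pairs. Each nonzero entry of $g_{q+1}$ is specified by a nonzero entry $x$ of $g_q$ and by an orientation, $(x_p,q+1)$ or $(q+1,x_p)$, for each pair.

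Consider a slice in which $j_1$ pairs have one free position and $j_2$ pairs have two. The slice fixes $x_p$ at all other pairs, which leaves at most $2^{j_1+j_2}$ choices of $x$. It also fixes the orientation of every pair that has a fixed position, which leaves $2^{j_2}$ orientations. The slice therefore has at most $2^{j_1+2j_2}$ nonzero entries, as required. ∎

### 3.4 Proof of Theorem 1

*Proof (of Theorem 1).* **Stability and the lower bound.** Let $1\le r\le\alpha/(CL)$ and $u=w-w'$. The tables of $u$ are $2r$-sparse, so Lemmas 1 and 4 give

$$\|u_S\|_\infty\le2^k\Gamma\Big(\|(Pu)_S\|_\infty+\sum_{U\supsetneq S}\|u_U\|_\infty\Big).$$

Put $D=\|Pu\|_{1,\infty}$ and $m_j=\sum_{|S|\ge j}\|u_S\|_\infty$. We sum the inequality over $|S|=j$, noting that each $U$ with $u_U\neq0$ has at most $2^k$ subsets. This gives

$$m_j+D\le(1+4^k\Gamma)(m_{j+1}+D).$$

Since $m_{k+1}=0$, we get $m_0\le(1+4^k\Gamma)^{k+1}D$, which proves (2). Injectivity follows because $Pu$ depends only on $\Phi u$.

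**The case $r=1$.** Let $w\neq w'$ lie in $\mathcal W_{k,1}$, put $u=w-w'$, and choose $S$ maximal with $u_S\ne0$. The table $u_S$ has one or two nonzero entries. Since $\alpha\ge3$, some box contains exactly one of them. Lemma 1 gives $(Pu)_S\equiv u_S\not\equiv0$, so $\Phi u\ne0$.

**The upper bound.** Let $q=\min\{\alpha,\lfloor\log_2k\rfloor+2\}$ and $n=2^{q-2}\le k$. Partition $\mathcal A$ into nonempty classes $A_1,\dots,A_q$ of size at most $b=\lceil\alpha/q\rceil$.

The weight space of one position has basis vectors $e_c$ for $c\in\mathcal A$, and $e_*$ for the empty subsequence. Define an injective linear map $\iota$ from $\mathbb R^q$ to this space by

$$\iota(e_i)=\sum_{c\in A_i}e_c-\delta_{i=1}\,e_*.$$

Then $\iota(\mathbf 1_q)=\sum_ce_c-e_*$ represents the zero function. Since $g_q$ is reducible, $g=\iota^{\otimes n}g_q$ is a nonzero gauge freedom on the first $n$ positions.

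Up to sign, $g_S(s)$ is the entry of $g_q$ at the word that lists the classes of $s$ on $S$ and equals $1$ elsewhere. Hence a slice of $g_S$ with $j$ free positions has at most $2^jb^j$ nonzero entries. Both $g$ and $0$ lie in $\mathcal W_{k,2b}$, so $r^*\le2b-1$. If $q=\alpha$, this bound is $1$. Otherwise $q>L$, and $2b-1\le1+2\alpha/L$. ∎

### 3.5 Estimating the weights from noisy measurements

Inequality (2) turns error bounds for zero-sum weights into error bounds for the generating weights. The following consequence is proved in Appendix A.2.

**Corollary 1.** *Let $1\le r\le\alpha/(CL)$. Suppose that $w\in\mathcal W_{k,r}$ has $m$ nonzero tables and that $|\Phi w|\le f_{\max}$. Measure $\Phi w$ at $n$ independent uniform sequences, with independent Gaussian noise of variance $\sigma_n^2$. For $\eta\in(0,1)$ put*

$$\tau=\alpha^k\sqrt{\frac{2(f_{\max}^2+\sigma_n^2)}{n}\,\ln\frac{2(\alpha\ell+1)^k}{\eta}}.$$

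*There is an estimator $\hat w$ that satisfies $\|\hat w-w\|_{1,\infty}\le e^{O(k^3)}m\tau$ with probability at least $1-\eta$.*

## 4 Computing the generating weights in polynomial time

A search over all $r$-sparse supports would take time doubly exponential in $k$. Here we show that such a search is unnecessary.

**Theorem 2.** *Let $1\le r\le\alpha/(CL)$. There is a randomized algorithm that, given the zero-sum weights $Pw$ of any $w\in\mathcal W_{k,r}$, returns $w$. Its answer is always correct. It uses an expected $\alpha^{O(k)}$ arithmetic operations for each set of at most $k$ positions, so its expected cost is polynomial in the number of weights of order at most $k$.*

The walk of Lemma 3 cannot be run directly, because it needs the unknown support. In Section 4.1 we replace it by a walk on boxes, which usually finds one true weight. In Section 4.2 we show how to repeat this without letting mistakes accumulate.

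### 4.1 Finding one weight

**Lemma 6.** *Let $1\le R\le\alpha/(5000L)$, and let $u\ne0$ be an $R$-sparse table on $S$, with $1\le|S|\le k$. Given any table $F\equiv u$, a randomized procedure using $\alpha^{O(k)}$ operations outputs, with probability at least $7/8$, a word $x$ with $u(x)\neq0$ together with the value $u(x)$.*

*Proof.* **The procedure.** Let $M=\lceil\log_2k\rceil+3$, so that $3M\le12L$. The state at step $i$ consists of a set $I_i\subseteq S$, a word $z^i$ on $S\setminus I_i$, a box $B_i$ on $I_i$, and a pool $Y_i$ disjoint from $z^i\cup B_i$.

Initially $I_0=S$, and $B_0$ is a box with $\varepsilon_{B_0}(F)\ne0$, which exists by Lemma 4. Draw $Y_0$ as in Lemma 2(c), excluding the characters of $B_0$.

A *face* at step $i$ is a pair $(J,z)$, where $J\subseteq I_i$ and $z\subseteq z^i\cup B_i$ is a word on $S\setminus J$. We list faces by decreasing $|J|$, with ties broken in a fixed way, and we list boxes in a fixed order. Step $i=0,\dots,M-1$ is as follows.

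1. Choose any word $y\subseteq Y_i$ on $S$.
2. For each face $(J,z)$ and each box $B\subseteq Y_i$ on $J$, extend $B$ by the pairs $(z_p,y_p)$ for $p\notin J$. Let $c(J,z,B)$ be the coefficient of $F$ on the extended box.
3. Let $(I_{i+1},z^{i+1},B_{i+1})$ be the first triple with $c\ne0$, ordered by face and then by box. Set $Y_{i+1}=Y_i\setminus B_{i+1}$.
4. If $I_{i+1}=\emptyset$, output $z^{i+1}$ and this value of $c$.

The procedure gives up if a choice is impossible or if $M$ steps produce no output. Each step examines at most $(2+\alpha^2)^k$ triples, which gives the stated cost.

**An ideal procedure.** For the analysis, call a face $(J,z)$ *occupied* if $u(z,s)\ne0$ for some word $s\subseteq Y_i$ on $J$. The ideal procedure selects the first occupied face, and then the first box $B\subseteq Y_i$ on $J$ with $\varepsilon_B(u(z,\cdot))\ne0$. It *stalls* if there is no such box.

An occupied face always exists, because $\varepsilon_{B_i}(u(z^i,\cdot))\ne0$ implies that a face with $J=\emptyset$ is occupied. If the ideal procedure selects $J=\emptyset$, it outputs a true nonzero entry of $u$.

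We claim that the two procedures agree as long as the ideal one does not stall and the pool has a character at every position. We prove this by induction, together with the following invariant:

$$\text{if }u(x)\ne0\text{ and }x\subseteq z^i\cup B_i\cup Y_i,\text{ then }x\text{ extends }z^i.\tag{6}$$

The invariant is trivial for $i=0$. Let $(J,z)$ be the first occupied face or an earlier face, and suppose that $u(x)\neq0$ and $x\subseteq z\cup Y_i$. Let $J'$ be the set of positions where $x$ uses $Y_i$. By (6) we have $J\subseteq J'\subseteq I_i$, so $(J',x[S\setminus J'])$ is an occupied face. Larger faces come earlier, so $J'=J$ and $x$ extends $z$.

Consequently $c(J,z,B)=\varepsilon_B(u(z,\cdot))$ for all these faces, and both procedures make the same selection. Since $B_{i+1}\cup Y_{i+1}=Y_i$, the same argument gives (6) for $i+1$.

**The ideal procedure ends quickly.** Fix a triple $(J,z,B)$ with $\varepsilon_B(u(z,\cdot))\ne0$. It is selected exactly when $B\subseteq Y_i$, no earlier face is occupied, and $Y_i$ contains no earlier box with a nonzero coefficient on this face. The last two conditions are decreasing. By Lemma 2(b), $Y_i$ is therefore thin conditional on the ideal selections made before step $i$.

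Let $n_i=|I_i|$, with $n_i=0$ after an output or a stall. Conditional on the earlier selections, a face $(J,z)$ is occupied with probability at most $200^{-|J|}$. There are $2^{n_i-|J|}$ faces for each $J$, so

$$\mathbb E\,200^{\,n_{i+1}}\le\sum_{J\subseteq I_i}2^{n_i-|J|}=3^{n_i}.$$

By Jensen's inequality, the conditional mean of $n_{i+1}$ is at most $n_i\ln3/\ln200\le n_i/4$. Thus the ideal procedure is still running after $M$ steps with probability at most $k4^{-M}$.

**The ideal procedure rarely stalls.** Let $\mathcal E$ be the event that $Y_0$ has at least $3M$ characters at every position. It has probability at least $15/16$.

At step $i$, list the triples $(J,z,s)$ with $u(z,s)\ne0$ in the order of their faces, and condition on the first one with $s\subseteq Y_i$. Then $(J,z)$ is the first occupied face, and $Y_i\setminus s$ is thin by Lemma 2(b). On $\mathcal E$, this pool has at least $3M-2i-1\ge M$ characters at every position.

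Apply Lemma 3 to the $R$-sparse table $u(z,\cdot)$, starting from $s$. It shows that the probability that $\mathcal E$ holds and step $i$ stalls is at most $k4^{-M}$. The total probability of failure is therefore at most

$$\tfrac1{16}+(M+1)k4^{-M}\le\tfrac18.\qquad∎$$

### 4.2 Proof of Theorem 2

*Proof (of Theorem 2).* We treat the sets $S$ in order of decreasing size. Once the tables $w_U$ with $U\supsetneq S$ are known, Lemma 1 provides a table $F\equiv w_S$. Each $U$ contributes to at most $2^k$ such tables, so computing them fits within the stated cost. If $S=\emptyset$, then $w_S=F$.

Otherwise, start with $v=0$ and repeat the following while $F-v\not\equiv0$.

1. Run Lemma 6 on $F-v$ with $R=4r$. If it outputs a word $x$ and a value $c$, add $c$ to $v(x)$.
2. While some slice with $j$ free positions contains more than $3r^j$ nonzero entries of $v$, set $v$ to zero on that slice.

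At the start of each round, $w_S-v$ has at most $4r^j$ nonzero entries in any slice with $j\ge1$ free positions. It is therefore $4r$-sparse, and Lemma 6 applies. By Lemma 4, the loop ends exactly when $v=w_S$.

Let $Z$ be the number of words at which $v$ and $w_S$ differ. Initially $Z\le r^k$. Step 1 lowers $Z$ by one with probability at least $7/8$, and otherwise raises it by at most one.

Step 2 never raises $Z$. Indeed, $w_S$ has at most $r^j$ nonzero entries in the erased slice. The slice thus held more than $2r^j$ errors before it was erased and holds at most $r^j$ afterwards.

So $Z$ falls by at least $3/4$ per round in conditional expectation. Since $Z\ge0$, the expected number of rounds is at most $\frac43r^k$. Each round costs $\alpha^{O(k)}$ operations. ∎

**Remark 1.** The algorithm reads $F$ only through its epistatic coefficients. If the weights are integers, errors smaller than $2^{-k-1}$ in the zero-sum weights can be removed by rounding these coefficients. In the setting of Corollary 1, this gives exact recovery in expected polynomial time, on an event of probability at least $1-\eta$, once $\tau<2^{-k-1}$.

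## 5 The threshold for $L_1$ minimization with randomly placed weights

Theorem 1 concerns the worst placement of the weights, which is restrictive for small alphabets. We now show that typical placements allow exponentially many nonzero weights over every alphabet, and that the ordinary $L_1$ penalty recovers them. We use the full weight space and put

$$q=\alpha+1,\qquad t=\lceil q/2\rceil.$$

**Theorem 3.** *Fix $\alpha\ge2$ and $\gamma\in(0,1)$, and let $\ell\to\infty$. Let each weight be nonzero independently with probability $\rho=q^{-\gamma\ell}$. Give the nonzero weights independent uniform signs and arbitrary magnitudes.*

*(a) If $\gamma>1/t$, then with probability tending to one, $w$ is the unique minimizer of $\|v\|_1$ subject to $\Phi v=\Phi w$.*

*(b) If $\gamma<1/t$, this probability tends to zero. If in addition all magnitudes equal one, then every rule for recovering $w$ from $\Phi w$ succeeds with probability tending to zero.*

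The critical number of nonzero weights is $q^{(1-1/t)\ell}$:

| Alphabet | Critical number | Function values | All weights |
|---|---|---|---|
| Bi-allelic | $\approx1.73^\ell$ | $2^\ell$ | $3^\ell$ |
| DNA or RNA | $\approx2.92^\ell$ | $4^\ell$ | $5^\ell$ |
| Protein | $\approx15.9^\ell$ | $20^\ell$ | $21^\ell$ |

We need the following consequence of Theorem 1.1 of [19], in which $\|\cdot\|$ is the spectral norm.

**Lemma 7** (Tropp). *Let $E$ be a symmetric $N\times N$ matrix with zero diagonal, where $N\ge3$. Let $T$ contain each index independently with probability $\rho$. For an absolute constant $C'$,*

$$\mathbb E\|E_{T,T}\|\le C'\Big(\ln N\,\max_{x,z}|E_{xz}|+\sqrt{\rho\ln N}\,\max_z\|E_{z,\cdot}\|_2+\rho\|E\|\Big).$$

*Proof (of Theorem 3).* Write subsequences as words of length $\ell$ over $\mathcal A\cup\{*\}$, where $*$ marks an omitted position. Change the sign of every weight that has an odd number of stars. This preserves the $L_1$ norm, and the signs remain independent and uniform.

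The map $\Phi$ is a tensor power of a one-position map whose kernel is now spanned by the all-ones vector. The gauge freedoms are therefore spanned by the indicators of *lines*, meaning sets of $q$ words that differ only at one given position.

**(a)** Let $T$ be the support of $w$, let $\sigma$ be its vector of signs, and let $N=q^\ell$. Call a quantity *negligible* if it is $O(e^{-c\ell})$ for some $c=c(\alpha,\gamma)>0$.

Choose $\epsilon>0$ so small that a Hamming ball of radius $\epsilon\ell$ has size $V\le q^{(\gamma-1/t)\ell/2}$. Then $N(V\rho)^t$ is negligible. So with probability tending to one, every such ball contains at most $t-1$ points of $T$.

Define

$$K=\Big(\tfrac q\alpha I-\tfrac1\alpha\mathbf 1\mathbf 1^{\mathsf T}\Big)^{\otimes\ell},\qquad K_{xz}=(-1/\alpha)^{d(x,z)}.$$

This symmetric matrix annihilates all gauge freedoms. Its norm and the squared norm of each row equal $(q/\alpha)^\ell$. Since $t\le\alpha$, we have $(q/\alpha)^t<e<q$. Hence $\mu=\rho(q/\alpha)^\ell$ is negligible.

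Write $K=I+A+E$, where $A$ contains the entries with $0<d(x,z)\le\epsilon\ell$ and $E$ contains those with $d(x,z)>\epsilon\ell$. The entries of $E$ have size at most $b=\alpha^{-\epsilon\ell}$, and $\|E\|\le(q/\alpha)^\ell+V$. All three terms in Lemma 7 are therefore negligible. By Markov's inequality, so is $\|E_{T,T}\|$, with probability tending to one.

For each $z$, the quantity $\|E_{z,T}\|_2^2/b^2$ is a sum of independent variables in $[0,1]$ with total mean at most $\mu/b^2$. Its exponential has mean at most $e^{2\mu/b^2}$. By Markov's inequality and a union bound, with probability at least $1-1/N$,

$$\max_z\|E_{z,T}\|_2^2\le2\mu+2b^2\ln N,$$

which is negligible. Fix a set $T$ with all these properties.

Let $H=I+A_{T,T}$. Each row of $A_{T,T}$ has at most $t-2$ nonzero entries, each of size at most $1/\alpha$. Hence $H^{-1}$ has norm at most $\alpha/(\alpha-t+2)$, both in the spectral norm and as an operator on $\ell_\infty$. For large $\ell$, the matrix $K_{T,T}=H+E_{T,T}$ is therefore invertible, and $\|K_{T,T}^{-1}-H^{-1}\|$ is negligible.

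Set $h=K_{\cdot,T}K_{T,T}^{-1}\sigma$. Then $h_T=\sigma$, and $h$ is orthogonal to all gauge freedoms. For $z\notin T$,

$$h_z=A_{z,T}H^{-1}\sigma+\xi_z\sigma,\qquad\xi_z=A_{z,T}\big(K_{T,T}^{-1}-H^{-1}\big)+E_{z,T}K_{T,T}^{-1}.$$

The row $A_{z,T}$ has at most $t-1$ nonzero entries, so

$$|A_{z,T}H^{-1}\sigma|\le\frac{t-1}{\alpha-t+2}=\frac{t-1}{q-(t-1)}<1.$$

The row $\xi_z$ does not depend on $\sigma$, and its Euclidean norm is negligible uniformly in $z$. By Hoeffding's inequality and a union bound, $\max_z|\xi_z\sigma|\le1/\ell$ with probability tending to one. Thus $|h_z|<1$ for all $z\notin T$.

Let $g\neq0$ be a gauge freedom. It is not supported in $T$, since $Kg=0$ and $K_{T,T}$ is invertible. Using $\langle h,g\rangle=0$, we obtain

$$\|w+g\|_1-\|w\|_1\ge\langle\sigma,g_T\rangle+\sum_{z\notin T}|g_z|=\sum_{z\notin T}\big(|g_z|-h_zg_z\big)>0.$$

**(b)** The $q^{\ell-1}$ lines along the first position are disjoint, and $q^{\ell-1}\rho^t\to\infty$. With probability tending to one, one of them carries $t$ positive weights. Subtracting a small $\delta>0$ along this line changes the $L_1$ norm by at most $\delta(q-2t)\le0$. So $w$ is not the unique minimizer.

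Now suppose that all magnitudes equal one. Reveal the weights on each of these lines up to an additive constant. This determines $\Phi w$, so it can only help a recovery rule.

The patterns $(1^t,0^{q-t})$ and $(0^t,(-1)^{q-t})$ on a line cannot be distinguished. Each has probability at least $\pi=(\rho(1-\rho)/2)^t$. The lines are independent, so an optimal rule treats them separately and errs on each with probability at least $\pi$. It succeeds with probability at most $(1-\pi)^{q^{\ell-1}}\to0$. ∎

## 6 Discussion

Petti et al. showed that, for Gaussian priors, the gauge can be chosen independently of the assumptions made about the function. Our results show how sparsity changes this picture. Below the thresholds found here, the map determines which subsequences contribute and by how much. Because (2) is stated for zero-sum weights, it can also transfer error bounds for those weights, such as the posterior bounds computed in [3], to the generating weights.

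The results have several limits. The constant in Theorem 1 is large, so the logarithmic lower bound describes scaling and gives no new numerical range for DNA or protein alphabets. For proteins, the elementary condition (3) is more useful: it allows $r=4$ for pairwise models and $r=2$ up to order four. Theorem 2 needs exact input, or discrete weights as in Remark 1. Theorem 3 is sharp for biological alphabets, but it assumes that the whole map is known, and most subsequences in its random model have high order.

We do not know whether an $L_1$ penalty with suitable order-dependent weights reaches the worst-case threshold $\alpha/\log k$. The optimal constant in Theorem 1 and the optimal dependence on $k$ in (2) also remain open.

## A Appendix

### A.1 Properties of thin pools

*Proof (of Lemma 2).* Put $\lambda=\theta/(1-\theta)$. A pool is $\theta$-thin exactly when its law is proportional to $\lambda^{|Y|}$ on some nonempty decreasing family $\mathcal D_0$.

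(a) The pools $Y\setminus A'$, with $A\subseteq Y\in\mathcal D_0$ and $A'\subseteq A$, are distinct members of $\mathcal D_0$. Summing their probabilities gives

$$1\ge(1+1/\lambda)^{|A|}\Pr[A\subseteq Y]=\theta^{-|A|}\Pr[A\subseteq Y].$$

(b) The conditional law of $Y'=Y\setminus A$ is proportional to $\lambda^{|Y'|}$ on the family

$$\{Y':Y'\cap A=\emptyset,\ Y'\cup A\in\mathcal D\cap\mathcal D_0\},$$

which is decreasing.

(c) Excluding pairs is a decreasing condition, so the pool is thin. The number of characters at one position is binomial with mean at least $(\alpha-2)/(200R)\ge24L$. By the Chernoff bound, it is below $12L$ with probability at most $e^{-3L}\le(2k)^{-4}$. A union bound over the positions completes the proof. ∎

### A.2 Estimation from a random library

*Proof (of Corollary 1).* Let $x^1,\dots,x^n$ be the sampled sequences and $y_1,\dots,y_n$ the measurements. For $|S|\le k$, put

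$$\hat v_S(s)=\frac1n\sum_{i=1}^ny_i\prod_{p\in S}\big(\alpha\,\delta_{x^i_p=s_p}-1\big).$$

By (1), this is an unbiased estimate of $(Pw)_S(s)$. The product has size at most $\alpha^k$, so each centered summand is sub-Gaussian with variance proxy $\alpha^{2k}(f_{\max}^2+\sigma_n^2)$. There are at most $(\alpha\ell+1)^k$ subsequences of order at most $k$. With probability at least $1-\eta$, all the estimates are therefore within $\tau$ of their means. Assume that this event holds.

Consider the vectors in $\mathcal W_{k,r}$ whose zero-sum weights of order at most $k$ are all within $\tau$ of $\hat v$. Let $\hat w$ be one with the fewest nonzero tables. Since $w$ is a candidate, $\hat w$ has at most $m$ nonzero tables. By Lemma 1, $P\hat w-Pw$ has at most $2^{k+1}m$ nonzero tables, and their entries have size at most $2\tau$. The result follows from (2). ∎
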